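\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[a4paper,left=2.3cm,right=2.3cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Lik}{\mathcal{L}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\avg}{avg}

\title{The simulation cost of summary-free approximate Bayesian computation in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate Bayesian computation (ABC) can be run without summary statistics, by comparing whole samples through a discrepancy such as the energy statistic. We determine what this costs when the dimension $d$ of the observations grows. We consider smooth one-parameter models whose true distribution is standard Gaussian, with sample sizes at least a fixed power of $d$ and a score of order $k$. A location has order one, a correlation has order two, and a $k$-way interaction has order $k$. We first prove that, when the simulated and observed samples have equal size, no rotation-invariant discrepancy gives a pseudo-posterior that concentrates at the parametric rate with $\exp\{o(d^k)\}$ simulations per effective draw. This holds for all weight functions, and covers the energy statistic, the Gaussian maximum mean discrepancy, the Wasserstein distance and the nearest-neighbor Kullback--Leibler estimator. Under identifiability and tail conditions, we then show that rejection ABC with the energy statistic has a Gaussian limit, and we find its variance with the exact constant. With $e^L$ simulations per accepted draw, where $d^{j-1}\log d\ll L\ll d^j$ and $j\le k$, this variance exceeds the inverse Fisher information by a factor of order $d^{k-j/2}/\sqrt L$. The parametric rate is reached when $L$ has order $d^k$, so the lower bound is sharp. Enlarging the simulated sample by a power of $d$ removes the exponential cost.
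\end{abstract}

\section{Introduction}

Bayesian inference for a model that can be simulated, but whose likelihood cannot be evaluated, is often carried out by approximate Bayesian computation (ABC). Parameters are drawn from the prior, a data set is simulated from each of them, and the parameters are weighted by how closely their data sets resemble the observed one. The weighted draws define a pseudo-posterior.

Resemblance is classically measured through a few summary statistics, which have to be chosen for the model at hand. To avoid this choice, several authors compare the two empirical distributions directly. They use the maximum mean discrepancy (MMD; \citealp{Park}), a Kullback--Leibler estimator \citep{Jiang}, the Wasserstein distance \citep{Bernton}, or the energy statistic (ES; \citealp{Nguyen}).

\citet{Nguyen} compared these four discrepancies within importance sampling ABC (IS-ABC). They obtained the large sample limit at a fixed tolerance and, at a fixed sample size, convergence to the exact posterior as the tolerance vanishes. Neither limit says how many simulations are needed to come close to the posterior. Their experiments found no discrepancy that was always best. In their five-dimensional example, the ES did well on location and scale but was the worst of the four on the correlation. They also suggested that it might sometimes help to take the simulated sample size $m$ different from the observed sample size $n$.

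In this article, we study these matters as the dimension $d$ of one observation grows. Throughout, the parameter is scalar, the model is smooth, the true distribution is standard Gaussian, and the sample sizes are at least a fixed power of $d$. Two numbers govern the results. One is the \emph{order} $k$ of the score, the lowest degree of spherical harmonic that it involves. The other is $L$, the logarithm of the number of simulations per effective draw.

Theorem~\ref{thm:lower} concerns every rotation-invariant discrepancy and every weight function. For $m=n$ and $1\le L\le d^k$, the pseudo-posterior density at the true parameter is at most, up to a constant, that of a Gaussian law whose variance is
\[
\min\big\{d,\ (d^k/L)^{1/2}\big\}
\]
times the inverse Fisher information. If $L=o(d^k)$, the pseudo-posterior has asymptotically no mass in the region where a regular posterior lives. Thus the posterior of a single correlation coefficient, for which two coordinates are sufficient, cannot be recovered by any of the four discrepancies with $\exp\{o(d^2)\}$ simulations.

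Theorem~\ref{thm:es} gives the limit of rejection ABC with the ES, under an additional identifiability and tail assumption. The limit is Gaussian. Its variance inflation descends a staircase, with a drop each time $L$ passes a power of $d$, and becomes bounded when $L$ reaches order $d^k$. On the last stair the ES attains the lower bound. A modified statistic attains it whenever $L\to\infty$ and $d^{k-2}\le L\ll d^k$. Finally, taking $m/n$ of order $d^{2k-1}/L$ gives bounded inflation however slowly $L$ grows.

Earlier asymptotic work on ABC has other aims. For a fixed number of summaries, the limiting shape and efficiency are known from \citet{Li} and \citet{FMRR}. For discrepancies, \citet{Bernton} and \citet{Legramanti} give concentration bounds at tolerances above the sampling noise, and \citet{Frazier} proves asymptotic normality in fixed dimension under a local limit assumption. \citet{Nguyen26} obtains minimax rates in nonparametric problems. To our knowledge, neither a lower bound over all invariant discrepancies nor the joint dependence on dimension and simulation budget has been obtained before.

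Section~\ref{sec:abc} recalls IS-ABC and defines its cost. Section~\ref{sec:es} describes the ES in high dimension and discusses related methods. The two theorems are stated and proved in Section~\ref{sec:theory}, and applied to examples in Section~\ref{sec:ill}. Section~\ref{sec:concl} concludes.

\section{Importance sampling ABC}\label{sec:abc}

Let $\gamma$ be the standard Gaussian law on $\R^d$, $d\ge3$. The model $P_\theta$ has density $p_\theta$ with respect to $\gamma$, where $\theta\in[-1,1]$ and $p_0=1$. The prior is uniform. We observe an independent and identically distributed sample $\X=(X_1,\dots,X_n)$ from $P_0=\gamma$, and can simulate $\Y=(Y_1,\dots,Y_m)$ from any $P_\theta$.

A discrepancy $\mathcal D$, a bounded weight function $w\ge0$ and a tolerance $\epsilon=\epsilon(\x)$ give the weight $W(\x,\y)=w(\mathcal D(\x,\y),\epsilon)$. The approximate likelihood and the pseudo-posterior density are
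\[
\Lik(\theta|\x)=\E_\theta W(\x,\Y),\qquad
\pi_{m,\epsilon}(\theta|\x)=\frac{\Lik(\theta|\x)}{\int_{-1}^1\Lik(\theta'|\x)\,\dd\theta'} .
\]
Rejection ABC is the case $W=\mathbf 1\{\mathcal D\le\epsilon\}$. We define the \emph{cost} by
\[
\mathcal C(\x)=\log\frac{\E_0[W(\x,\Y)^2]}{[\E_0W(\x,\Y)]^2}.
\]
Then $e^{\mathcal C}$ is the number of simulations per unit of effective sample size for a sampler that proposes the true parameter. For rejection ABC, $e^{-\mathcal C}=\Lik(0|\x)$ is the acceptance probability of that sampler.

We call $\mathcal D$ \emph{invariant} if $\mathcal D(O\x,O\y)=\mathcal D(\x,\y)$ for all $O\in SO(d)$, where $O$ acts on each observation. Invariant tolerances are defined likewise, and include constants. Every function of the pairwise Euclidean distances is invariant. This includes the four discrepancies above, with a Gaussian kernel for the MMD and a Euclidean ground cost for the Wasserstein distance.

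\section{The energy statistic (ES)}\label{sec:es}

The ES \citep{Szekely} is the V-statistic
\[
\mathcal V(\x,\y)=\frac2{mn}\sum_{i,j}|x_i-y_j|-\frac1{n^2}\sum_{i,j}|x_i-x_j|-\frac1{m^2}\sum_{i,j}|y_i-y_j|,
\]
and $\mathcal E(P,Q)$ denotes its population version. Let $X,X'$ be independent with law $\gamma$. The kernel $\E|x-X|+\E|y-X|-|x-y|-\E|X-X'|$ is positive semidefinite \citep{Sejdinovic}. It therefore equals $\langle\Phi(x),\Phi(y)\rangle$ for a map $\Phi$ into a separable Hilbert space. We have $\E\Phi(X)=0$, $\|\Phi(x)\|^2\le2|x|+2\sqrt d$, and
\begin{equation}\label{eq:feature}
\mathcal V(\x,\y)=\Big\|\frac1n\sum_i\Phi(x_i)-\frac1m\sum_j\Phi(y_j)\Big\|^2 .
\end{equation}
Let $T$ be the integral operator on $L^2(\gamma)$ with this kernel. Its trace is $\E|X-X'|\le\sqrt{2d}$.

\subsection{The spectrum in high dimension}

Write $X=R\omega$ with $R=|X|$, and likewise $X'=R'\omega'$. Then $L^2(\gamma)=\bigoplus_{\ell\ge0}\mathcal R\otimes\mathcal H_\ell$, where $\mathcal R$ is the $L^2$ space of $R$ and $\mathcal H_\ell$ is the space of spherical harmonics of degree $\ell$. The dimension $D_\ell$ of $\mathcal H_\ell$ increases with $\ell$, and $D_\ell\sim d^\ell/\ell!$ for fixed $\ell$. Since $T$ commutes with rotations, it acts on the $\ell$th summand as $T_\ell\otimes\mathrm{Id}$. For $\ell\ge1$, let $\lambda_\ell$ be the largest eigenvalue of $T_\ell$, with unit eigenvector $\phi_\ell$. We use the convention $(-1)!!=1$.

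\begin{lem}\label{lem:spec}
As $d\to\infty$, the following hold.
\begin{enumerate}
\item[(i)] For fixed $\ell\ge1$, $\lambda_\ell\sim(2\ell-3)!!\,(2d)^{1/2-\ell}$ and $\langle\phi_\ell,1\rangle^2\to1$.
\item[(ii)] $\tr T_0+\sum_{\ell\ge1}D_\ell(\tr T_\ell-\lambda_\ell)\le2$, and $\tr T_0=O(d^{-1/2})$.
\item[(iii)] $\|T_\ell\|\le\sqrt{2d}/D_\ell$ for every $\ell$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (iii) follows from $\sum_\ell D_\ell\tr T_\ell\le\sqrt{2d}$. Put $\bar\lambda_\ell=\langle1,T_\ell1\rangle\le\lambda_\ell$. These are the eigenvalues of the compression of $T$ to functions of $\omega$, whose kernel is $\E|X-X'|-\E_{R,R'}|R\omega-R'\omega'|$. This compression has trace $\E|X-X'|-\E|R-R'|$. Hence
\begin{equation}\label{eq:trace}
\tr T_0+\sum_{\ell\ge1}D_\ell(\tr T_\ell-\bar\lambda_\ell)=\E|R-R'|\le2,
\end{equation}
which gives the first half of (ii). Compressing instead to radial functions gives $\tr T_0=\E|X-X'|-\E R\;\E|\omega-\omega'|$. Now $|X-X'|^2=(R-R')^2+RR'|\omega-\omega'|^2$ and $\E\sqrt{RR'}\le\E R$, so
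\[
\tr T_0\le\E\frac{(R-R')^2}{2\sqrt{RR'}}\;\E\frac1{|\omega-\omega'|}=O(d^{-1/2}).
\]

For (i), write $1-\sqrt{1-u}=\sum_{i\ge1}b_iu^i$, where $b_i=(2i-3)!!/(2^ii!)$ and $\sum b_i=1$. With $u=\langle\omega,\omega'\rangle$, the kernel of the first compression is a constant plus $\sum_{i\ge1} c_iu^i$, where
\[
c_i=b_i\,\E\Big[(R^2+R'^2)^{1/2}\Big(\frac{2RR'}{R^2+R'^2}\Big)^i\Big].
\]
Thus $0\le c_i/\sqrt{2d}\le b_i$ and $c_i/\sqrt{2d}\to b_i$. Expand $u^i=\sum_\ell w_{i\ell}\mathsf P_\ell(u)$ in Gegenbauer polynomials with $\mathsf P_\ell(1)=1$. Then $w_{i\ell}\ge0$, $\sum_\ell w_{i\ell}=1$, and $D_\ell\bar\lambda_\ell=\sum_ic_iw_{i\ell}$. The three-term recurrence shows that $\mathsf P_\ell(u)\to u^\ell$ coefficientwise, so $w_{i\ell}\to\mathbf 1\{i=\ell\}$. Dominated convergence gives $D_\ell\bar\lambda_\ell\sim\sqrt{2d}\,b_\ell$. Finally, \eqref{eq:trace} yields
\[
\bar\lambda_\ell\le\lambda_\ell\le\bar\lambda_\ell+2/D_\ell,\qquad
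\bar\lambda_\ell\le\lambda_\ell\langle\phi_\ell,1\rangle^2+2/D_\ell .
\]
Since $1/D_\ell=o(\bar\lambda_\ell)$, this proves (i).
\end{proof}

\subsection{A modified statistic}

Let $H$ be the vector formed by an orthonormal basis of $\mathcal H_k$, and set
\[
\mathcal V^*(\x,\y)=\mathcal V(\x,\y)+d^k\Big|\frac1n\sum_iH\Big(\frac{x_i}{|x_i|}\Big)-\frac1m\sum_jH\Big(\frac{y_j}{|y_j|}\Big)\Big|^2 .
\]
The added term is a Sobolev statistic in the sense of \citet{Gine}. It is a V-statistic with kernel $d^kD_k\mathsf P_k(\langle x,y\rangle/(|x||y|))$. So $\mathcal V^*$ is invariant, takes quadratic time like $\mathcal V$, and uses nothing about the model except $k$. It has the form \eqref{eq:feature}, with $\Phi$ enlarged by the coordinates $d^{k/2}H$. Its operator $T^*$ is $T$ plus $d^k$ times the projection on $1\otimes\mathcal H_k$.

\subsection{Related methods}

In high-dimensional testing, the ES mainly detects means and traces of covariances \citep{Zhu,Chakraborty}, and detects higher moments as $n$ passes successive powers of $d$ \citep{Yan}. Kernel regression has a similar staircase \citep{Ghorbani}. In those results the resource is the sample size. Here the sample is large, and the resource is the logarithm of the number of simulations.

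An acceptance event of probability $e^{-L}$ resembles a message of length $L$. Our lower bound is in this sense a relative of the communication bounds of \citet{Klartag}, \citet{Dagan} and \citet{Dudeja}. Its proof adapts a method for bounding the lower tail of a partition function by convexity and Gaussian concentration \citep{Talagrand,Carmona}. Lemma~\ref{lem:overlap} uses the iteration behind higher order concentration inequalities \citep{Gotze}.

Our analysis of the ES combines Lindeberg's method in Hilbert space \citep{Kuelbs} with the saddle point method for small balls \citep{Lifshits}. The ridge-weighted form of the limit parallels the formula for finitely many summaries and a Gaussian weight \citep{Fearnhead}, and the regularized method of moments of \citet{Carrasco}.

\section{Theoretical results}\label{sec:theory}

All limits are taken as $d\to\infty$, and the model may depend on $d$. Let $\dot s=\partial_\theta\log p_\theta|_{\theta=0}$ be the score, $I=\E\dot s(X)^2$ the Fisher information, and $s=\dot s/\sqrt I$. Norms and inner products of functions on $\R^d$ are taken under $\gamma$.

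A function has \emph{order at least $k$} if it lies in $\bigoplus_{\ell\ge k}\mathcal R\otimes\mathcal H_\ell$. Equivalently, it is orthogonal to all products of a radial function with a polynomial of degree less than $k$. Let $s_k$ be the projection of $s$ on the harmonic homogeneous polynomials of degree $k$, and let $\beta=\|s_k\|_2^2\le1$. In the following assumptions, $k\ge1$ and $c_0\ge1$ do not depend on $d$.

\begin{description}
\item[A1] The function $\log p_\theta(x)$ is smooth, $I\ge d^{-c_0}$, and $|\partial_\theta^i\nabla_x^j\log p_\theta(x)|\le d^{c_0}(1+|x|)^{2-j}$ for $1\le i\le3$ and $0\le j\le2$.
\item[A2] The function $s$ has order at least $k$, and $\E|\nabla^is(X)|^2\le c_0$ for $i\le k$, in the Hilbert--Schmidt norm.
\item[A3] We have $\beta\ge1/c_0$. For all $\theta$, $\mathcal E(P_\theta,P_0)\ge d^{-c_0}\theta^2$ and $\E_\theta\exp(|Y_1|/d^{c_0})\le2$.
\end{description}
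Unless stated otherwise, the constants $C$ and the exponents in $d^{O(1)}$ depend only on $k$ and $c_0$. By A1, $I$ and $\|s\|_4$ are at most $d^{O(1)}$. By A1 and Taylor's formula, for $|\theta|\le d^{-c_0-2}$,
\begin{equation}\label{eq:taylor}
p_\theta=1+\theta\sqrt I\,s+\theta^2\tilde p_\theta,\qquad
\|\tilde p_\theta\|_4+\|\nabla\tilde p_\theta\|_2\le d^{O(1)},\qquad
\nabla^2\log p_\theta\succeq-d^{c_0}|\theta|\,\mathrm{Id}.
\end{equation}
We often use the local parameter $h=\theta\sqrt{mI}$.

Besides the Gaussian Poincar\'e inequality and Bernstein's inequality, we need three known facts.
\begin{description}
\item[F1] \citep{Maurey}. If $Z$ is a standard Gaussian vector and $\mathbb A$ is a closed set, then $\E\exp\{\dist(Z,\mathbb A)^2/4\}\le1/\Prob(Z\in\mathbb A)$.
\item[F2] Under Haar measure on $SO(d)$ with the Hilbert--Schmidt metric, every Lipschitz function $f$ satisfies $\|f\|_q\le\|f\|_2+C\sqrt{q/d}\,\|\nabla f\|_q$ for $q\ge2$. This follows from the logarithmic Sobolev inequality \citep[Ch.~5]{Meckes} and \citet{Aida}.
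\item[F3] \citep{Pinelis}. Let $U_j$ be independent copies of a Hilbert space valued $U$ with $\E e^{\|U\|/M}\le2$. Then $\Prob(\|m^{-1/2}\sum_{j\le m}(U_j-\E U)\|\ge y)\le2e^{-cy/M}$ for $y\ge M$, where $c>0$ is absolute.
\end{description}

\subsection{Analysis with a generic discrepancy}

For $1\le L\le d^k$, put $\Lambda=\min\{d,(d^k/L)^{1/2}\}$. The idea is that an invariant discrepancy cannot tell the model from a random rotation of it. We therefore show that an event of probability $e^{-L}$ keeps a constant fraction of its probability under most rotations of $P_\theta^m$, as long as $h^2$ is a small multiple of $\Lambda$. In this subsection, $O$ and $O'$ are independent and Haar distributed on $SO(d)$.

\begin{lem}\label{lem:overlap}
If $u$ has order at least $\ell$, then for every $u'\in L^2(\gamma)$,
\begin{equation}\label{eq:schur}
\E\langle u\circ O,u'\rangle^2\le\|u\|_2^2\|u'\|_2^2/D_\ell .
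\end{equation}
Under A2, $\|\langle s\circ O,s\rangle\|_q\le C(q/d)^{k/2}$ for all $q\ge2$.
\end{lem}

\begin{proof}
We can write $\langle u\circ O,u'\rangle=\sum_{l\ge\ell}\tr(\rho_l(O)A_l)$. Here $\rho_l$ is the representation on $\mathcal H_l$, and the Hilbert--Schmidt norm of $A_l$ is at most the product of the norms of the $l$th components of $u$ and $u'$. Schur orthogonality gives \eqref{eq:schur}.

Truncating the Hermite expansion of $s$ commutes with rotations and does not increase the norms in A2. So we may assume that $s$ is a polynomial. If $S_j$ are its symmetric Hermite tensors, then $\langle s\circ O,s\rangle=\sum_jj!\langle S_j,O^{\otimes j}S_j\rangle$. The $i$th derivative of this polynomial in the entries of $O$ is the array
\[
M_i(O)=\big(\langle(\partial_as)\circ O,\partial_bs\rangle\big)_{a,b\in\{1,\dots,d\}^i}.
\]
Hence $|M_k|\le c_0$, and the gradient of $|M_i|$ is bounded by $|M_{i+1}|$.

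Gaussian integration by parts shows that one derivative lowers the order by at most one. So \eqref{eq:schur} gives $\E|M_i|^2\le c_0^2/D_{k-i}$. By F2,
\[
\|M_i\|_q\le Cd^{-(k-i)/2}+C\sqrt{q/d}\,\|M_{i+1}\|_q .
\]
Downward induction from $i=k$ gives $\|M_i\|_q\le C(q/d)^{(k-i)/2}$. Take $i=0$.
\end{proof}

\begin{lem}\label{lem:sample}
Assume A1 and A2. There is $C$ such that, for each $\eta\in(0,1)$, the following holds for some $c_\eta\in(0,1)$ and all large $d$. Let $m\ge d^C$, $1\le L\le d^k$ and $h^2\le c_\eta\Lambda$. If $\mu$ is a probability measure with $\mathrm{KL}(\mu\|\gamma^m)\le L$, then
\[
\Prob_O\Big(\int\prod_{i=1}^mp_\theta(Oy_i)\,\mu(\dd\y)<\frac14\Big)\le\eta .
\]
\end{lem}

\begin{proof}
Suppose that this set $\mathbb B$ of rotations has measure greater than $\eta$. Let
\[
Z(\y)=\avg_{O\in\mathbb B}\prod_ip_\theta(Oy_i).
\]
Then $\int Z\,\dd\gamma^m=1$ and $\int Z\,\dd\mu<1/4$. We will contradict the second relation.

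We first bound the gradient of $Z$. Put $K_\theta=\langle p_\theta\circ O,p_\theta\circ O'\rangle-1$ and $\chi_\theta=\langle\nabla(p_\theta\circ O),\nabla(p_\theta\circ O')\rangle$. By independence of the $y_i$,
\[
\int|\nabla Z|^2\dd\gamma^m=\avg_{\mathbb B\times\mathbb B}\,m\chi_\theta(1+K_\theta)^{m-1}
\le\avg_{\mathbb B\times\mathbb B}m\chi_\theta+\eta^{-2}\,\E\big[m|\chi_\theta|\,m|K_\theta|\,e^{m|K_\theta|}\big].
\]
Let $u=(x\cdot\nabla-\Delta)^{1/2}s$. This function has order at least $k$, and $\|u\|_2^2=\|\nabla s\|_2^2\le c_0$. By \eqref{eq:taylor}, up to uniform errors $d^{O(1)}/\sqrt m$, we have $mK_\theta=h^2K$ and $m\chi_\theta=h^2\chi$, where
\[
K=\langle s\circ O,s\circ O'\rangle,\qquad\chi=\langle u\circ O,u\circ O'\rangle .
\]
By \eqref{eq:schur} and the Cauchy--Schwarz inequality,
\[
\avg_{\mathbb B\times\mathbb B}\chi=\sup_{\|u'\|_2=1}\Big(\avg_{\mathbb B}\langle u\circ O,u'\rangle\Big)^2\le\frac{c_0}{\eta D_k}.
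\]
Lemma~\ref{lem:overlap} also gives $\|\chi\|_2+\|K\|_4\le Cd^{-k/2}$. Since $|K|\le1$, it gives $\|K\|_q\le Cq/\min\{d,d^{k/2}\}$ for all $q\ge2$. Therefore $\|e^{h^2|K|}\|_4\le2$ when $c_\eta$ is small. H\"older's inequality now yields
\[
\int|\nabla Z|^2\dd\gamma^m\le v:=C\eta^{-2}\big\{(h^2+h^4)d^{-k}+d^{O(1)}/\sqrt m\big\}.
\]
As $h^2\le c_\eta(d^k/L)^{1/2}$ and $L\le d^k$, we can arrange that $vL\le1/512$.

Let $\mathbb A=\{Z\ge1/2,\ |\nabla Z|^2\le4v\}$. The Poincar\'e, Chebyshev and Markov inequalities give $\gamma^m(\mathbb A)\ge1-4v-1/4\ge1/2$. By F1 and the variational formula for relative entropy,
\[
\int\dist(\y,\mathbb A)^2\,\mu(\dd\y)\le4(L+\log2)\le8L .
\]
Put $b=d^{c_0}|\theta|$. By \eqref{eq:taylor}, $Z(\y)e^{b|\y|^2/2}$ is an average of log-convex functions, and so is log-convex. On $\mathbb A$ we have $|\nabla\log Z|\le4\sqrt v$. Expanding around the point of $\mathbb A$ nearest to $\y$ gives
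\[
\log Z(\y)\ge-\log2-4\sqrt v\,\dist(\y,\mathbb A)-\tfrac b2\dist(\y,\mathbb A)^2 .
\]
By Jensen's inequality, $\log\int Z\,\dd\mu\ge-\log2-4\sqrt{8vL}-4bL$. Here $4\sqrt{8vL}\le1/2$, and $bL\le d^{O(1)}/\sqrt m\to0$. So $\int Z\,\dd\mu\ge1/4$ for large $d$, a contradiction.
\end{proof}

\begin{thm}\label{thm:lower}
Assume A1 and A2. There is $C$ such that the following holds for $m\ge d^C$, any $n$, and any sequence $1\le L\le d^k$. Let $\mathcal D$ be invariant, and suppose that one of these conditions holds:
\begin{enumerate}
\item[(i)] the weight function is arbitrary, the tolerance is invariant, and $\Prob(\mathcal C(\X)\le L)\to1$;
\item[(ii)] rejection ABC is used, with a tolerance chosen so that the overall acceptance probability $\frac12\int\Lik(\theta|\X)\,\dd\theta$ equals a prescribed number $\alpha\ge e^{-L}$.
\end{enumerate}
Then
\begin{equation}\label{eq:density}
\pi_{m,\epsilon}(0|\X)=O_{\Prob}\big(\sqrt{mI/\Lambda}\big).
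\end{equation}
If moreover $L=o(d^k)$, then for every $M>0$ the pseudo-posterior probability of $\{|\theta|\le M/\sqrt{mI}\}$ tends to zero in probability.
\end{thm}

Condition (ii) describes the usual practice of keeping a fixed fraction of the simulations. Its tolerance depends on the model and need not be invariant.

\begin{proof}
Assume (i), fix $\eta$, and put $\theta_*=\{c_\eta\Lambda/(mI)\}^{1/2}$, which is less than $1$ for large $C$. Take $\x$ with $\mathcal C(\x)\le L$, and let $\mu(\dd\y)\propto W(\x,\y)\gamma^m(\dd\y)$. By Jensen's inequality, $\mathrm{KL}(\mu\|\gamma^m)\le\mathcal C(\x)$. Invariance gives $\mathcal C(O\x)=\mathcal C(\x)$ and
\[
\frac{\Lik(\theta|O\x)}{\Lik(0|O\x)}=\int\prod_ip_\theta(Oy_i)\,\mu(\dd\y).
\]
Since $O\X$ has the same law as $\X$, Lemma~\ref{lem:sample} shows that, for each $|\theta|\le\theta_*$,
\[
\Prob\big(\mathcal C(\X)\le L,\ \Lik(\theta|\X)<\Lik(0|\X)/4\big)\le\eta .
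\]
By Fubini's theorem and Markov's inequality, with probability at least $1-2\eta-o(1)$ we have $\Lik(\theta|\X)\ge\Lik(0|\X)/4$ on at least half of $[-\theta_*,\theta_*]$. On this event,
\begin{equation}\label{eq:mass}
\int\Lik(\theta|\X)\,\dd\theta\ge\theta_*\Lik(0|\X)/4,
\end{equation}
which proves \eqref{eq:density}.

Assume (ii), and let $\alpha_*=9\alpha/\theta_*$. It suffices to show that $\Lik(0|\X)\le\alpha_*$ with probability at least $1-2\eta-o(1)$, and we may suppose that $\alpha_*<1$. Let $\epsilon_*(\x)$ be the smallest tolerance at which $\Lik(0|\x)\ge\alpha_*$. It is invariant and has cost at most $L$. On the event \eqref{eq:mass} for $\epsilon_*$, its overall acceptance probability is at least $9\alpha/8$. The tolerance in (ii) is then smaller than $\epsilon_*$, so it has $\Lik(0|\X)<\alpha_*$.

Finally, let $L=o(d^k)$, and let $\varpi$ be the pseudo-posterior density of $h$. Since $\Lambda\to\infty$, \eqref{eq:density} gives $\varpi(0)\to0$ in probability. Let $\mathbb G$ be the set of $\y$ such that
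\[
\Big|\frac1m\sum_i\partial_\theta^2\log p_\theta(y_i)\big|_{\theta=0}+I\Big|\le m^{-1/4},\qquad\frac1m\sum_i|y_i|^2\le2d .
\]
By A1 and Bernstein's inequality, $\gamma^m(\mathbb G^c)\le4\exp(-\sqrt m/d^{O(1)})$. Uniformly for $\y\in\mathbb G$ and $|h|\le2M+1$, Taylor's formula gives
\[
\prod_ip_\theta(y_i)=\exp\Big\{\frac h{\sqrt m}\sum_is(y_i)-\frac{h^2}2+o(1)\Big\}.
\]
By \eqref{eq:taylor}, the same product has $L^4(\gamma^m)$ norm at most $\exp(d^{O(1)})$.

We apply H\"older's inequality on $\mathbb G^c$. In case (i), $\|W(\X,\cdot)\|_2\le e^{L/2}\Lik(0|\X)$ with probability tending to one. In case (ii), $W\le1$ and $\alpha\ge e^{-L}$. In both cases $\mathbb G^c$ contributes $o_{\Prob}(1)$ to $\varpi(h)$, once $C$ is large. Thus, uniformly for $|h|\le2M+1$,
\[
\varpi(h)=(1+o(1))\,e^{-h^2/2}\,\Xi(h)+o_{\Prob}(1),
\]
where $\Xi$ is a Laplace transform, hence log-convex, and $\Xi(0)\le\varpi(0)$.

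Since $\varpi$ integrates to one, each of the intervals $\pm[2M,2M+1]$ contains a point where $\Xi$ is at most a constant $C_M\ge1$. Log-convexity gives $\sup_{|h|\le M}\Xi(h)\le C_M\,\Xi(0)^{1/2}$ whenever $\Xi(0)\le1$. Hence $\sup_{|h|\le M}\varpi(h)\to0$ in probability.
\end{proof}

\subsection{Analysis with the energy statistic}

We now use rejection ABC with $\mathcal V$ or $\mathcal V^*$, and write $r=m/n\ge1$ and $\tau=m\epsilon$. Let $\mu_i$ be the positive eigenvalues of $T$ or $T^*$, with multiplicity, and let $e_i$ be orthonormal eigenfunctions. Put
\[
\varsigma_i=\langle s,e_i\rangle,\qquad g_i=\frac1{\sqrt n}\sum_le_i(X_l),\qquad G=\frac1{\sqrt n}\sum_l\Phi(X_l).
\]
The $g_i$ are centered, uncorrelated and of unit variance, and $\|G\|^2=\sum\mu_ig_i^2$. With independent standard normal variables $\xi_i$, define
\[
F(h,\tau)=\Prob\Big(\sum_i\mu_i(\xi_i+h\varsigma_i-\sqrt r\,g_i)^2\le\tau\ \Big|\ \X\Big).
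\]
The acceptance probabilities of interest are exponentially small, so we need a Gaussian approximation with small \emph{relative} error.

\begin{lem}\label{lem:lind}
Assume A1 and A3. Fix $b\ge1$ and let $\delta=d^{-b}$. If $m\ge d^C$, where $C$ also depends on $b$, then for large $d$, all $|h|\le d^b$ and all $0\le\tau\le d^b$,
\[
(1-\delta)F(h,\tau-\delta)-e^{-1/\delta}\le\Lik(\theta|\X)\le(1+\delta)F(h,\tau+\delta)+e^{-1/\delta}.
\]
Moreover, for some $c_1$ not depending on $b$, we have $\Lik(\theta|\X)\le2\exp(-|h|/d^{c_1})$ whenever $|h|\ge d^{c_1}(1+\sqrt\tau+\sqrt r\|G\|)$.
\end{lem}

\begin{proof}
Acceptance means that $\|m^{-1/2}\sum_j\Phi(Y_j)-\sqrt r\,G\|^2\le\tau$. By A3, $\sqrt m\,\|\E_\theta\Phi\|\ge|h|d^{-O(1)}$. The last claim thus follows from the triangle inequality and F3.

In the rest of the proof, exponents may depend on $b$. Let $[z]=(1+\|z\|^2)^{1/2}$ and
\[
\Upsilon_y(z)=\frac1{1+\exp\{B([z]-y)\}},\qquad1\le B\le d^{O(1)}.
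\]
The first three derivatives of the logistic function are bounded in absolute value by the function itself, and those of $[z]$ by an absolute constant. Hence
\[
\|\nabla^i\Upsilon_y(z)\|\le CB^i\Upsilon_y(z)\quad(i\le3),\qquad e^{-B\|z'\|}\le\frac{\Upsilon_y(z+z')}{\Upsilon_y(z)}\le e^{B\|z'\|}.
\]
Let $U=\Phi(Y_1)$ with $Y_1\sim P_\theta$. Let $U'$ be Gaussian, with mean $\theta\,\E[\dot s(X)\Phi(X)]$ and the covariance of $\Phi(X)$. By \eqref{eq:taylor}, their means differ by at most $\theta^2d^{O(1)}$. Their second moment operators differ by at most $|\theta|d^{O(1)}$ in trace norm. Also $\E\|U\|^3e^{B\|U\|/\sqrt m}\le d^{O(1)}$, and likewise for $U'$. Since $|\theta|\le d^{O(1)}/\sqrt m$, Taylor's formula gives, for every $z$,
\[
\big|\E\Upsilon_y(z+U/\sqrt m)-\E\Upsilon_y(z+U'/\sqrt m)\big|\le d^{O(1)}m^{-3/2}\,\Upsilon_y(z).
\]
By Jensen's inequality, $\Upsilon_y(z)\le2\E\Upsilon_y(z+U'/\sqrt m)$. So replacing the $m$ summands one at a time by copies of $U'$ changes the expectation of $\Upsilon_y$ by a factor $1+O(d^{O(1)}/\sqrt m)$ in total.

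To finish, take $y_0=\sqrt{1+\tau}$, $\zeta=\delta/(8y_0)$ and $B=2/(\delta\zeta)$, and use
\begin{gather*}
\mathbf 1\{[z]\le y_0\}\le(1+e^{-B\zeta})\Upsilon_{y_0+\zeta}(z),\qquad\Upsilon_{y_0+\zeta}(z)\le\mathbf 1\{[z]\le y_0+2\zeta\}+e^{-B\zeta},\\
\mathbf 1\{[z]\le y_0\}\ge\Upsilon_{y_0-\zeta}(z)-e^{-B\zeta},\qquad\Upsilon_{y_0-\zeta}(z)\ge(1-e^{-B\zeta})\mathbf 1\{[z]\le y_0-2\zeta\},
\end{gather*}
together with $|(y_0\pm2\zeta)^2-y_0^2|\le\delta$.
\end{proof}

\begin{lem}\label{lem:llt}
Let $Q=\frac12\sum a_i(\xi_i+\nu_i)^2$ have finite mean $\bar Q$, where $0\le a_i\le1$ and $\sum a_i^2\ge4\max a_i^2$. Let $\sigma^2=\sum a_i^2(\frac12+\nu_i^2)$ be its variance. As $\sigma\to\infty$, the density of $(Q-\bar Q)/\sigma$ converges uniformly to the standard normal density, uniformly in $(a_i)$ and $(\nu_i)$.
\end{lem}

\begin{proof}
Rescale so that $\max a_i=1$, which can only increase $\sigma$. The characteristic function $\varphi$ of $Q$ satisfies
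\[
|\varphi(u)|=\prod_i(1+a_i^2u^2)^{-1/4}\exp\Big\{-\frac{a_i^2\nu_i^2u^2}{2(1+a_i^2u^2)}\Big\}
\le(1+u^2)^{-\sum a_i^2/4}\exp\Big\{-\frac{u^2\sum a_i^2\nu_i^2}{2(1+u^2)}\Big\}.
\]
This is at most $e^{-\sigma^2u^2/4}$ for $|u|\le1$, and at most $2e^{-\sigma^2/4}/(1+u^2)$ for $|u|>1$. The third derivative of $\log\varphi$ is bounded by $C\sum a_i^3(1+\nu_i^2)\le2C\sigma^2$. So the characteristic function of $(Q-\bar Q)/\sigma$ converges in $L^1$ to $e^{-u^2/2}$, and Fourier inversion completes the proof.
\end{proof}

Define the increasing bijection $\psi:[0,1)\to[0,\infty)$ and the moment estimator $\hat\theta$ by
\[
\psi(a)=\frac{-\log(1-a)-a+a^2}2,\qquad\hat\theta=\frac1{\beta\sqrt I}\cdot\frac1n\sum_{i=1}^ns_k(X_i).
\]
When $\beta=1$, $\hat\theta=\sum_i\dot s(X_i)/(nI)$ is the usual efficient centering.

\begin{thm}\label{thm:es}
Assume A1--A3. There is $C$ such that the following holds for $n\ge d^C$. Let $L\to\infty$, and run rejection ABC with any tolerance, possibly data dependent, such that $\mathcal C(\X)/L\to1$ in probability. In each of the cases below, such tolerances exist and
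\[
\Big\|\pi_{m,\epsilon}(\cdot|\X)-\mathcal N\Big(\hat\theta,\frac\kappa{nI}\Big)\Big\|_{\mathrm{TV}}\to0
\]
in probability. The ratio of the two densities at $0$ also tends to one in probability.
\begin{enumerate}
\item[(a)] $\mathcal D=\mathcal V$ and $m=n$. Either $j=1$ and $L\ll d$, or $2\le j\le k$ and $d^{j-1}\log d\ll L\ll d^j$. Then
\[
\kappa=\frac1\beta\,\frac{(2j-3)!!}{(2k-3)!!}\,(2d)^{k-j}\Big(\frac{3d^j}{4\,j!\,L}\Big)^{1/2}.
\]
\item[(b)] $\mathcal D=\mathcal V$, $m=n$, and $k!\,L/d^k\to z\in(0,\infty)$. Then $\kappa=1/\{\beta\psi^{-1}(z)\}$.
\item[(c)] $\mathcal D=\mathcal V$, $m=rn\ge n$, $L\ll d$, and $rL=O(d^{2k-1})$. Then
\[
\kappa=\frac{(2d)^{k-1}}{\beta\,(2k-3)!!\,r}\Big(\frac{(2r+1)d}{4L}\Big)^{1/2}.
\]
\item[(d)] $\mathcal D=\mathcal V^*$, $m=n$, and $L\ll d^k$. Then $\kappa=\beta^{-1}\{3d^k/(4\,k!\,L)\}^{1/2}$.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Step 1: the spectrum.} For $t>0$, put $a_i=\mu_i/(\mu_i+t)$ and
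\[
\Psi(t)=\frac12\sum_i\{-\log(1-a_i)-a_i+ra_i^2\}.
\]
The $i$th term of $\Psi$ lies between $(2r+1)a_i^2/4$ and $(2r+1)\mu_i^2/(4t^2)$. If $r=1$, it is also at most $\frac12\log(1+\mu_i/t)\le\mu_i/(2t)$.

Set $j=k$ in cases (b) and (d), and $j=1$ in case (c). In case (d), let $\lambda_k$ and $\phi_k$ refer to $T^*$. There $d^k\le\lambda_k\le d^k+\sqrt{2d}$ and $\langle\phi_k,1\rangle^2\ge1-\sqrt{2d}/d^k$, and all eigenvalues of $T^*$ outside $\phi_k\otimes\mathcal H_k$ sum to at most $\sqrt{2d}$. Define
\[
t_0=\lambda_j\Big\{\frac{(2r+1)D_j}{4L}\Big\}^{1/2}\ \text{ in (a), (c), (d)},\qquad
t_0=\lambda_k\Big\{\frac1{\psi^{-1}(z)}-1\Big\}\ \text{ in (b)},
\]
and $a^\circ=\lambda_k/(\lambda_k+t_0)$. By Lemma~\ref{lem:spec}, in every case
\[
\kappa\sim\frac1{r\beta a^\circ},\qquad ra^\circ=O(1),\qquad\lambda_k/t_0=O(a^\circ),
\]
and $r$, $t_0$ and $1/t_0$ are at most $d^{O(1)}$.

We claim that, for $t$ of the order of $t_0$, all eigenvalues outside $\phi_j\otimes\mathcal H_j$ contribute $o(L)$ to $\Psi(t)$. In (a) and (b) they form three groups.
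\begin{itemize}
\item The eigenvalues $\lambda_\ell$ with $1\le\ell<j$ contribute $O(d^{j-1}\log d)$. This group is empty if $j=1$.
\item The other eigenvalues of degree at most $j$ have sum at most $2$. They contribute at most $1/t=O(\sqrt{Ld^{j-1}})$.
\item The eigenvalues of degree greater than $j$ have sum of squares at most $2d/D_{j+1}$. They contribute $O(L/d)$.
\end{itemize}
In (c), Lemma~\ref{lem:spec} shows that the eigenvalues in question have sum of squares $O(1/d)$, while $D_1\lambda_1^2\to1/2$. In (d), they contribute at most $\sqrt{2d}/t=o(1)$. This proves the claim.

It follows that for each fixed $u>0$,
\begin{equation}\label{eq:Gamma}
\Psi(ut_0)/L\to\Gamma(u),\qquad\Gamma\text{ strictly decreasing},\quad\Gamma(1)=1 .
\end{equation}
Indeed, $\Gamma(u)=u^{-2}$ except in (b), where $\Gamma(u)=z^{-1}\psi(a/\{a+u(1-a)\})$ with $a=\psi^{-1}(z)$. The largest eigenvalue is within a constant factor of an eigenvalue of multiplicity at least $d$. So, for $t\in[t_0/2,2t_0]$,
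\begin{equation}\label{eq:flat}
\max_ia_i^2\le\frac Cd\sum_ia_i^2,\qquad r\sum_ia_i^2=O(L).
\end{equation}

Write $s=s^\circ+s'$, where $s^\circ$ is the projection on $\phi_k\otimes\mathcal H_k$. Both $\phi_k$, up to sign, and $R^k/\|R^k\|_2$ tend to $1$ in $\mathcal R$. Hence $\|s^\circ-s_k\|_2\to0$. By A2 and Lemma~\ref{lem:spec}, $s'$ involves only eigenvalues below some $\mu'=o(\lambda_k)$.

\emph{Step 2: exponential tilting.} Let $S_h$ be the quadratic form in the definition of $F$. A Gaussian integral gives
\[
M_t(h):=\E\big[e^{-S_h/(2t)}\,\big|\,\X\big]=\prod_i(1-a_i)^{1/2}\exp\Big\{-\frac12\sum_ia_i(h\varsigma_i-\sqrt r\,g_i)^2\Big\}.
\]
Under the law tilted by $e^{-S_h/(2t)}$, the variable $S_h/(2t)$ is distributed as $Q$ in Lemma~\ref{lem:llt}, with $\nu_i=\sqrt{1-a_i}\,(h\varsigma_i-\sqrt r\,g_i)$. Denote its mean, standard deviation and density by $\bar Q_t(h)$, $\sigma_t(h)$ and $f_{t,h}$. Then
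\begin{equation}\label{eq:tilt}
F(h,\tau)=M_t(h)\,e^{\tau/(2t)}\int_0^\infty e^{-y}f_{t,h}\Big(\frac\tau{2t}-y\Big)\,\dd y ,
\end{equation}
and the integral is at most one. The function
\[
\tau(t):=2t\bar Q_t(0)=\sum_i\mu_i(1-a_i)\{1+(1-a_i)rg_i^2\}
\]
is continuous and increasing. With probability tending to one, it is bounded by $d^{O(1)}$, and so is $\|G\|$.

\emph{Step 3: from the cost to $t$.} For deterministic weights $0\le w_i\le d^{O(1)}\mu_i$ with $w_i\le1$, expanding the V-statistic gives
\begin{equation}\label{eq:var}
\operatorname{Var}\Big(\sum_iw_ig_i^2\Big)\le2\sum_iw_i^2+\frac1n\E\Big(\sum_iw_ie_i(X)^2\Big)^2\le2\sum_iw_i^2+\frac{d^{O(1)}}n .
\end{equation}
In particular, the average of $g_i^2$ over $\phi_j\otimes\mathcal H_j$ tends to one in probability. On that eigenspace, $a_i$ is bounded away from one and $rD_ja_i^2$ has order $L$. Together with \eqref{eq:flat}, this shows that $\sigma_t(0)^2$ has exact order $L$ in probability, uniformly for $t\in[t_0/2,2t_0]$.

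Fix $b$ so large that $\delta=d^{-b}$ satisfies $\delta/t_0\to0$ and $\delta L\to0$, and so that the bound on $\tau(t)$ is below $d^b$. We enlarge $b$ once more in Step 4, and then choose $C$. Take $t=ut_0$ with $u\in[1/2,2]$ fixed, and $\tau=\tau(t)$. Lemmas~\ref{lem:lind} and~\ref{lem:llt} and \eqref{eq:tilt} give
\begin{align*}
\mathcal C(\X)&=-\log M_t(0)-\bar Q_t(0)+O_{\Prob}(\log L)\\
&=\frac12\sum_i\{-\log(1-a_i)-a_i+ra_i^2g_i^2\}+O_{\Prob}(\log L)=\Psi(t)+o_{\Prob}(L).
\end{align*}
The last step uses \eqref{eq:var} with $w_i=a_i^2$, since $r^2\sum a_i^4=O(L^2/d)$ by \eqref{eq:flat}.

Taking $u=1$ proves that a tolerance with the required cost exists. The cost is monotone in the tolerance. So by \eqref{eq:Gamma}, any tolerance as in the theorem satisfies $\tau=\tau(\hat t)$ with probability tending to one, for some $\hat t$ with $\hat t/t_0\to1$ in probability.

\emph{Step 4: the shape.} Take $t=\hat t$, drop it from the notation, and put
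\[
J=\sum_ia_i\varsigma_i^2,\qquad\Delta=\sum_ia_i\varsigma_ig_i,\qquad\Delta'=\sum_ia_i(1-a_i)\varsigma_ig_i .
\]
The contribution of $s'$ to $J$ is $O_{\Prob}(\mu'/t_0)=o_{\Prob}(a^\circ)$. The same bound holds for $\Delta$ and $\Delta'$, uniformly for $t\in[t_0/2,2t_0]$. To see this, expand $a_i$ and $a_i(1-a_i)$ in powers of $\mu_i/t$, and note that $\sum_i\mu_i^q\langle s',e_i\rangle g_i$ has second moment at most $(\mu')^{2q}$. Consequently,
\begin{equation}\label{eq:J}
J=\beta a^\circ(1+o_{\Prob}(1)),\qquad\Delta=a^\circ\Big\{\frac1{\sqrt n}\sum_ls_k(X_l)+o_{\Prob}(1)\Big\},\qquad\Delta'=O_{\Prob}(a^\circ).
\end{equation}
Since $ra^\circ=O(1)$, both $\sqrt{r/J}\,\Delta$ and $\sqrt{r/J}\,\Delta'$ are $O_{\Prob}(1)$.

Let $v=h\sqrt J$. Directly from the definitions,
\[
\frac{M(h)}{M(0)}=e^{-v^2/2+h\sqrt r\Delta},\qquad
|\bar Q(h)-\bar Q(0)|\le\frac{v^2}2+|h|\sqrt r\,|\Delta'|,\qquad
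|\sigma(h)-\sigma(0)|\le|v| .
\]
Consider the integral in \eqref{eq:tilt}, at $\tau$ or $\tau\pm\delta$. By Lemma~\ref{lem:llt}, it equals $(1+o_{\Prob}(1))/\{\sqrt{2\pi}\,\sigma(0)\}$, uniformly for bounded $v$. For all $v$ it is at most $C(1+|v|)/\sigma(0)$. This follows from Lemma~\ref{lem:llt} when $|v|\le\sigma(0)/2$, and from the bound by one otherwise. Dominated convergence therefore gives
\[
\sqrt J\int\Big|\frac{F(h,\tau\pm\delta)}{F(0,\tau)}-e^{-Jh^2/2+h\sqrt r\Delta}\Big|\,\dd h\to0
\]
in probability.

We now pass from $F$ to $\Lik$. Enlarge $b$ so that $d^b\sqrt{a^\circ}\to\infty$ and the tail bound of Lemma~\ref{lem:lind} applies to all $|h|>d^b$, with $d^{b-c_1}\ge d^{k+1}$. The additive errors on $|h|\le d^b$ and the tail on $|h|>d^b$ then integrate to $o(e^{-2L})$. On the other hand, $F(0,\tau)\ge e^{-2L}$ with probability tending to one.

So the pseudo-posterior of $h$ approaches $\mathcal N(\sqrt r\Delta/J,1/J)$ in total variation, and the ratio of the densities at $0$ tends to one. By \eqref{eq:J} and $rJ=O_{\Prob}(1)$, we may replace the mean by $\sqrt{mI}\,\hat\theta$ and the variance by $1/(\beta a^\circ)$. Returning to $\theta=h/\sqrt{mI}$ gives the variance $1/(r\beta a^\circ nI)\sim\kappa/(nI)$.
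\end{proof}

The two theorems match. If $m=n$ and $d^{k-2}\le L\ll d^k$, then $\Lambda=(d^k/L)^{1/2}$. Case (d) then attains the order of \eqref{eq:density}, and so does case (a) with $j=k$. On a lower stair $j<k$, the inflation of the ES exceeds that of $\mathcal V^*$ by a factor of order $d^{(k-j)/2}$. By case (b), a cost of order $d^k$ gives the parametric rate, which Theorem~\ref{thm:lower} excludes at any cost of smaller order.

\section{Illustrations}\label{sec:ill}

\subsection{Gaussian correlations}

Let $P_\theta=\mathcal N(0,\mathrm{Id}+\theta A)$. Here $A$ is symmetric with trace zero, operator norm at most $1/2$, and Frobenius norm $\|A\|_F\ge1/2$. This covers a single correlation between two coordinates. It also covers the tridiagonal correlation in the multivariate $g$-and-$k$ model of \citet{Nguyen}, with standard normal margins.

We have $\dot s(x)=x^\top Ax/2$ and $I=\|A\|_F^2/2$, so A1 and A2 hold with $k=2$, and $\beta=1$. The tail condition in A3 is clear. For identifiability, write the energy distance in terms of characteristic functions:
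\[
\mathcal E(P_\theta,P_0)=\frac1{\sqrt{2\pi}}\int_0^\infty\E\big|e^{-u|X|^2/2}\big(e^{-u\theta X^\top AX/2}-1\big)\big|^2\,u^{-3/2}\,\dd u .
\]
Keeping only $u\in[1/d,2/d]$ and $|X|^2\le2d$ gives the lower bound $c\,\theta^2\|A\|_F^2\,d^{-3/2}$. The theorems therefore give the following result, and Table~\ref{tab:corr}.

\begin{cor}\label{cor:corr}
In this model, let $m=n\ge d^C$, and let $\mathcal N_*=\mathcal N(\hat\theta,1/(nI))$.
\begin{enumerate}
\item[(i)] For every invariant discrepancy, under condition (i) or (ii) of Theorem~\ref{thm:lower} with $L=o(d^2)$, the total variation distance from the pseudo-posterior to $\mathcal N_*$ tends to one in probability.
\item[(ii)] For rejection ABC with the ES and $\mathcal C(\X)/d^2\to z/2\in(0,\infty)$ in probability, this distance converges in probability to the distance between $\mathcal N(0,1/\psi^{-1}(z))$ and $\mathcal N(0,1)$. The limit vanishes as $z\to\infty$.
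\end{enumerate}
\end{cor}

For a single correlation, the likelihood does not depend on $d$, and $\mathcal N_*$ is the limit of the exact posterior by the Bernstein--von Mises theorem \citep[Thm.~10.1]{vdV}.

\begin{table}[ht]
\centering
\caption{Variance inflation $\kappa$ for a Gaussian correlation, with $e^L$ simulations per accepted draw.}
\label{tab:corr}
\begin{tabular}{llll}
\toprule
Discrepancy & $m/n$ & Cost & $\kappa$\\
\midrule
$\mathcal V$ & $1$ & $1\ll L\ll d$ & $\sqrt{3d^3/L}$\\
$\mathcal V$ & $1$ & $d\log d\ll L\ll d^2$ & $\sqrt{3d^2/(8L)}$\\
$\mathcal V$ & $1$ & $L\sim zd^2/2$ & $1/\psi^{-1}(z)$\\
$\mathcal V^*$ & $1$ & $1\ll L\ll d^2$ & $\sqrt{3d^2/(8L)}$\\
$\mathcal V$ & $\sim2d^3/L$ & $1\ll L\ll d$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{A $k$-way interaction}

Let $F_{\mathcal N}$ be the standard normal distribution function, and consider the Farlie--Gumbel--Morgenstern model
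\[
p_\theta(x)=1+\frac\theta2\prod_{i=1}^k\{2F_{\mathcal N}(x_i)-1\}.
\]
The score is odd in each of $x_1,\dots,x_k$, while a monomial of degree less than $k$ omits one of these variables. So A2 holds, and A1 and the tail condition are immediate. The projection $s_k$ is a multiple of $x_1\cdots x_k$, and $\beta=(3/\pi)^k$. Identifiability follows from $\mathcal E(P_\theta,P_0)=\theta^2I\langle s,Ts\rangle\ge\theta^2I\lambda_k\|s^\circ\|_2^2$ and Lemma~\ref{lem:spec}. Thus, for $m=n$, the cost of the parametric rate has exact order $d^k$, although only $k$ coordinates carry information.

\subsection{Discussion of the results}

In the correlation model, the ES pseudo-posterior has an efficient center on every stair. What a small budget loses is the spread, and credible intervals are too wide by the factor $\sqrt\kappa$. For $m=n$ and $1\ll L\ll d$, Theorem~\ref{thm:es} makes the inflation for a correlation $2d$ times that for a location. This agrees in direction with the experiment of \citet{Nguyen}, although that experiment has $d=5$ and non-Gaussian data, and is not covered by our assumptions.

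The last row of Table~\ref{tab:corr} identifies a setting in which $m\ne n$ helps. The limit $\mathcal N_*$ is obtained with an arbitrarily slowly growing number of simulations per accepted draw, each of them about $2d^3/L$ times larger than the data. The right ratio $m/n$ depends on the order of the score, so this remedy requires some knowledge of the model.

\section{Conclusion}\label{sec:concl}

For smooth one-parameter models at a standard Gaussian truth, with equal and polynomially large sample sizes, a rotation-invariant discrepancy needs $\exp\{\Omega(d^k)\}$ simulations per effective draw to learn a parameter of order $k$ at the parametric rate. Under A3, the ES attains this order. Below that threshold, we have computed the variance of its Gaussian limit on each stair, with the exact constant.

Several questions remain. We have not optimized the exponent $C$ in the sample size condition, nor described the ES in the transition windows between the lower stairs. For $k\ge3$ and $L\ll d^{k-2}$, our upper and lower bounds differ. The lower bound uses the isotropy of the true distribution, and at a non-isotropic truth an invariant discrepancy could learn useful directions from the observed data. It also does not apply to discrepancies or summaries trained on simulations from the model. Our results show that such training can save an exponential number of simulations only by breaking the invariance that the four standard discrepancies share.

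\end{document}
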